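# Least-control learning fits the data or tunes the network to a bifurcation

Claude

*Autonomous unpublished manuscript*

## Abstract

The least-control principle trains an equilibrium network by steering it to the correct output and then reducing the control that was needed. Here, we ask what this rule does to a recurrent network that cannot solve its task. We prove that the control disappears anyway. In fully-connected networks of linear, rectified or hard-saturating neurons, the total squared control used during online learning, weighted by the step sizes, is bounded in terms of the initial weights alone. This holds for every width, every data stream and arbitrary feedback weights. As a consequence, the network makes only boundedly many errors of a given size at any fixed distance from a bifurcation, and continuous target noise leads to an exact continuum of equilibria. Removing self-connections does not prevent the effect. Wide linear networks without them converge exponentially fast from small weights to a perfect integrator, with one dimension for each target direction that the input does not predict. In wide tanh networks trained on linearly independent examples, one conflicting label forces a second equilibrium from any initialization.

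## 1 Introduction

Recurrent circuits serve two different purposes. Some map each input to one steady response, and equilibrium models in machine learning are often designed so that this response is unique [2, 3]. Others, such as the oculomotor integrator, can rest anywhere along a continuum of states, which requires finely tuned synapses [4]. We show that a local learning rule meant for the first kind of circuit can turn it into the second.

The rule comes from the least-control principle of Meulemans et al. [1], which builds on [5] and includes supervised predictive coding [6]. A controller holds the network at a state with the correct output. Each synapse then changes by the product of presynaptic activity and postsynaptic control. The method is justified by two facts: zero control means that a free equilibrium solves the task [1, Proposition 3], and every local minimum has zero control under an overparameterization condition [1, Proposition 4].

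Many tasks cannot be solved exactly, because the targets are noisy or the network is small. *What does least control learn then?* One would expect a compromise with some residual control, as in least-squares regression. However, a recurrent network has another way of needing less control: it can become easier to steer. In the extreme, every target that could accompany an input is already an equilibrium.

We prove that learning takes this route. We show that (i) the control has a finite budget on any data, (ii) a network that keeps making errors must approach a bifurcation, (iii) the limiting networks store the whole support of the data as equilibria, and (iv) the effect extends to networks without self-connections and to smooth neurons. These are global statements about nonconvex learning dynamics, and the first three need no overparameterization. We then apply the theory to noisy linear regression, where we determine the resulting attractor exactly, and to tanh networks.

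## 2 Fit or bifurcate

### 2.1 The setting

We study the recurrent network of [1], with $n$ neurons, input $x\in\mathbb R^d$ and control $\psi$:

$$\dot\phi=f(\phi,\theta,x)+\psi,\qquad f(\phi,\theta,x)=-\phi+W\sigma(\phi)+Ux. \tag{1}$$

We write $\theta=[W,U]$ for the weights, $r=\sigma(\phi)$ for the rates and $a=(r,x)$ for the presynaptic activity. Biases are constant inputs. Holding the network at $\phi$ takes the control $\psi=\phi-\theta a$.

The output is $Dr$, where $D\in\mathbb R^{k\times n}$ has orthonormal rows, and all targets $y$ are assumed attainable. The *least control* for an example $(x,y)$ is the smallest $\psi$ among states with $Dr=y$. The least-control objective is $\mathcal H(\theta)=\frac12\mathbb E\|\psi\|^2$, and the learning rule is $\Delta\theta\propto\psi a^\top$.

**Activations and controllers.** We call $\sigma$ *clipped-linear* if it is the identity, the ReLU, or clipping to a bounded interval containing $0$. For such neurons, a controlled state is *gated* if

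$$\psi_j=0\quad\text{whenever}\quad\sigma(\phi_j)\ne\phi_j. \tag{2}$$

The least control is gated, because a small change in the potential of a silent or saturated neuron alters only its own control. The dynamic inversion and energy-based circuits of [1] are gated too. For our readout, their steady states satisfy $\psi=\sigma'(\phi)(S\psi+D^\top u)$. This implies (2) for any feedback weights $S$ and any output control $u$, whatever its leak or gain.

**Distance to a bifurcation.** Suppose that the free network ($\psi=0$) has exactly one equilibrium for the input $x$, with rates $r^*$. Its *margin* is

$$\delta(\theta,x)=\inf_{\phi:\,\sigma(\phi)\neq r^*}\frac{\|f(\phi,\theta,x)\|}{\|\sigma(\phi)-r^*\|}. \tag{3}$$

If there is no equilibrium, or more than one, we set $\delta=0$.

The margin is a distance to ill-posedness, in the spirit of [7]. Perturb $W$ by $\Delta$ while keeping the equilibrium in place, which adds $\Delta(\sigma(\phi)-r^*)$ to $f$. Another state $\phi$ becomes an equilibrium only if $\|\Delta\|$ is at least the ratio in (3), and a rank-one $\Delta$ of that norm suffices. For linear neurons, $\delta$ is the smallest singular value of $I-W$. For any 1-Lipschitz activation, $\delta\ge1-\|W\|$.

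### 2.2 The control has a finite budget on every data stream

In round $t$, the network receives an input with $\|x_t\|\le1$ and settles at a controlled state. It then updates

$$\theta_{t+1}=\mathrm{proj}_{\mathcal C}\big(\theta_t+\eta_t\psi_ta_t^\top\big),\qquad\eta_t=\min\{\eta,\|a_t\|^{-2}\},\qquad0<\eta\le1. \tag{4}$$

The projection is Euclidean, and $\mathcal C$ is any closed convex set containing $[I,0]$. Taking the whole space gives the plain rule. Other choices impose symmetry, convolutional weight sharing or $\|W\|\le1$. For saturating neurons and small $\eta$, the step size is constant. We set

$$R^2=\|I-W_0\|_F^2+\|U_0\|_F^2.$$

All results of this section are proved in Section S2.

**Theorem 1.** *Let $\sigma$ be clipped-linear. For every sequence of inputs and gated states, and every $t$,*

$$\|I-W_t\|_F^2+\|U_t\|_F^2+\sum_{s<t}\eta_s\|\psi_s\|^2\le R^2.$$

The targets do not appear in this bound. They may be random or adversarial, and the feedback weights may assign credit incorrectly. As long as the rates stay bounded, the control tends to zero. A vanishing control is therefore no evidence that a task has been learned.

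The reason is that the network $[I,0]$ can hold any pattern of rates, and every update moves the weights closer to it. The weights need not converge to this network. In Theorem 5(b), only a few directions become marginal.

### 2.3 A network that does not fit approaches a bifurcation

Let $\delta_t=\delta(\theta_t,x_t)$, and let $r_t^*$ be the free response in round $t$ when $\delta_t>0$.

**Theorem 2.** *In the setting of Theorem 1, fix $\delta,\epsilon>0$. The number of rounds with $\delta_t\ge\delta$ and $\|r_t-r_t^*\|\ge\epsilon$ is at most*

$$\frac{R^2}{\delta^2\epsilon^2}\max\Big\{\frac1\eta,\ \Big(1+\epsilon+\frac R\delta\Big)^2\Big\}. \tag{5}$$

*If the controller reaches its targets, $Dr_t=y_t$, the following also hold.*

*(a) The number of rounds with $\delta_t\geq\delta$ and prediction error $\|y_t-Dr_t^*\|\ge\epsilon$ is at most (5).*

*(b) Suppose that, given the past and $x_t$, the target lies at distance at least $\epsilon$ from any prescribed point with probability at least $p>0$. Then $\delta_t\to0$ almost surely.*

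The task itself does not call for a small margin. In noisy linear regression, for example, the squared loss has a global minimizer with $W=0$ and margin $1$.

The first claim does not involve the readout, so it also holds when the readout is learned. It exposes a cost of two design goals of [1], namely that errors act on neural activity and that they do so by a finite amount. The network can keep both properties indefinitely only at vanishing margin.

Weaker feedback does not avoid this. Consider linear neurons whose state minimizes $\|\psi\|^2+\beta\|y-Dr\|^2$ for a finite gain $\beta>0$. With $A=I-W$, stationarity reads $(A^\top A+\beta D^\top D)(r-r^*)=\beta D^\top(y-Dr^*)$. Hence $\|r-r^*\|\ge\frac{\beta}{R^2+\beta}\|y-Dr^*\|$, and the conclusion of (b) holds for every such gain.

### 2.4 The limit stores every target as an equilibrium

The weights are bounded by Theorem 1, so they have limit points. We say that a network *stores* $(x,y)$ if it has a free equilibrium with output $y$ for the input $x$. Let $\mathcal X$ be the affine hull of the inputs.

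**Theorem 3.** *In the setting of Theorem 1, let the examples be drawn independently from a distribution $P$, and let $Dr_t=y_t$. Almost surely, every limit point $\theta_\infty$ has the following properties.*

*(a) It stores every pair in the support of $P$, unless the rates $r_t$ are unbounded and $\theta_\infty$ has a whole ray of equilibria at zero input.*

*(b) Suppose that it stores the support, and that finitely many proper affine subspaces of $\mathcal X\times\mathbb R^k$ cannot cover the support. Then, for some input in the data, its equilibria contain a convex set of dimension at least $k$.*

*(c) If $\mathcal C$ enforces $\|W\|\le1$, the equilibria for any stored input form a convex set, and every free trajectory converges to a point of that set.*

The exception in (a) cannot occur for saturating neurons. The covering condition in (b) holds whenever the targets contain noise with a density, however small. It also holds for the noiseless target $y=x^2$ on an interval. In both examples, every limiting network has an exact continuum of equilibria.

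### 2.5 Self-connections are not needed

Theorem 1 lets each neuron connect to itself, so one might suspect that removing the diagonal of $W$ solves the problem. We now describe a second, collective mechanism. Under perfect control, the target $y=Dr$ is a linear function of the presynaptic rates. Each neuron can therefore learn to predict its control from the target. If the readout is spread over many neurons, losing one synapse barely limits this ability.

Let $z=(y,x)$, let $\Sigma=\mathbb E[zz^\top]\neq0$, and let $\lambda$ be the smallest nonzero eigenvalue of $\Sigma$. We assume one of two conditions:

- **(L)** The neurons are linear and $z$ has finite second moments.
- **(I)** The activation is clipped-linear, or bounded and continuous, and $z$ takes finitely many linearly independent values.

We use the least control and the batch rule

$$\theta_{t+1}=\theta_t+\eta_tG_t,\qquad\eta_t=\min\{\eta,1/\mathbb E\|a_t\|^2\}. \tag{6}$$

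Here, $G_t$ is $\mathbb E[\psi_ta_t^\top]$ with the entries of absent synapses set to zero. Write $\rho_t=\sqrt{2\mathcal H(\theta_t)}$, and let $\mu\le1$ be the largest column norm of $D$. An evenly spread readout has $\mu=\sqrt{k/n}$.

**Table 1.** Architectures covered by Theorem 4.

| | Connectivity | Activation | $\kappa$ |
|---|---|---|---|
| 1 | All synapses | Any | $0$ |
| 2 | No self-connections | $\lvert\sigma\rvert\le1$ | $\mu$ |
| 3 | No self-connections | Clipped-linear | $\mu\rho_0$ |
| 4 | Learned readout layer | Any | $\rho_0$ |

In row 4, the last $k$ neurons are linear, $D=[0,I]$, and the only absent synapses are those leaving these neurons. This is the learned decoder of [1], with direct input connections added.

**Theorem 4.** *Assume (L) or (I), take an architecture from Table 1, and suppose that $c:=\sqrt\lambda-\kappa>0$. Let $\ell=(1+\|\theta_0\|)e^{2\rho_0/c}$. Then the weights converge, and*

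$$\sum_t\|\theta_{t+1}-\theta_t\|_F\le\ell-1-\|\theta_0\|,\qquad\mathcal H(\theta_t)\le\mathcal H(\theta_0)\exp\Big(-\frac{c^2}{\ell^2}\sum_{s<t}\eta_s\Big).$$

The theorem does not require the target to be a function of the input. The finite path length matters: it shows that the control is not being reduced by sending weights to infinity. Some condition on $\kappa$ is necessary, since a single neuron without a self-connection has no recurrence to tune.

## 3 Applications

### 3.1 Noisy regression builds a neural integrator

Let $Tx$ be the best linear predictor of $y$, and let $\xi=y-Tx$ be its residual. The column space $V$ of $\mathbb E[\xi\xi^\top]$ consists of the output directions that a linear network cannot predict exactly. Let $q=\dim V$. The proofs for this section are in Section S3.

**Theorem 5.** *Assume (L), and learn with rule (6).*

*(a) If all synapses are present and $I-W_0$ is invertible, the weights converge geometrically and $\dim\ker(I-W_\infty)\ge q$.*

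*(b) Let $\eta\le1/(2\operatorname{tr}\Sigma)$. There is an $\varepsilon>0$, depending on the data and on $\eta$ but not on $n$, with the following property. Suppose that $\|\theta_0\|\le\varepsilon$, and that either all synapses are present, or self-connections are absent and $\mu\le\varepsilon$. Then the weights converge geometrically, and:*

- *The kernel of $I-W_\infty$ has dimension exactly $q$, and the other $n-q$ eigenvalues have positive real part.*
- *For every $x$ in the span of the inputs, all free trajectories converge. The outputs of the equilibria form exactly the affine space $Tx+V$.*

The learned network computes the predictable components of the target and is a perfect integrator along the others. The task contains no delay and nothing to remember. Since the initial weights are measured in operator norm, the theorem covers random connectivity with a small gain that does not depend on the width.

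The cost for prediction can be total. If $\Sigma$ is invertible, all synapses are present and $\theta_0=0$, the proof gives the limit $W_\infty=D^\top D$ and $U_\infty=0$. Arbitrarily weak target noise thus makes the network discard its input.

### 3.2 One conflicting label creates a second equilibrium in a tanh network

Take linearly independent inputs with arbitrary attainable targets, and repeat one input $x$ with a different target. The resulting examples satisfy (I).

**Corollary 6.** *Train a tanh network on these examples with rule (6), using row 1, 2 or 4 of Table 1 with $\kappa<\sqrt\lambda$. The weights converge geometrically to a finite limit that stores every example. The margin $\delta(\theta_t,x)$ tends to zero geometrically, and the limit has at least two equilibria for $x$.*

With an evenly spread readout and no self-connections, this holds from every initialization once $n>k/\lambda$. In row 4, the condition holds if the initial readout has full rank and is large enough, with all other weights initially zero.

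When all synapses are present, these contradictory data even satisfy the full-rank condition of [1, Proposition 4]. Indeed, independence of the vectors $z$ implies independence of the vectors $a$. That proposition remains valid because each example may choose its own equilibrium, but the resulting network does not define a predictor.

## 4 Discussion

**Degenerate solutions of predictive coding.** Lowering an energy on the data without a contrastive term is known to admit collapsed solutions [8]. For feedforward linear networks, Innocenti et al. [9] showed that the equilibrated energy is a squared error rescaled by a weight-dependent matrix, and [10] studies this energy at large width and depth. Kinghorn et al. [11] observed growing weights and slower inference during feedforward training. Predictive coding has also been trained on cyclic graphs [12]. For loops of contractive maps, Salvatori and Forasassi [13] prove uniqueness of the free equilibrium and recover the loss gradient at vanishing nudging. Our results follow the learning trajectory of a recurrent network at finite control. They show that uniqueness is lost at finite weights, and they bound how long this takes.

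**Learning continuous attractors.** Integrators have been obtained by training for pattern completion [14], by training for integration [15, 16], and by dedicated adaptation laws [17]. The closest precedents are the novelty filter of Kohonen and Oja [18] and the recurrent predictive coding memories of Tang et al. [19], in which local rules learn linear structure from patterns presented to the whole recurrent layer. In our setting, only a readout is prescribed, and the remaining activity changes with the weights.

**Proof techniques.** Theorem 1 uses the potential argument familiar from worst-case analyses of the Widrow–Hoff rule [20]. What is new is that gating makes one comparator work for all data, despite the nonlinearity. Theorem 4 uses a Polyak–Łojasiewicz inequality [21] and Łojasiewicz's path-length argument. We obtain the inequality from the output constraint, without assumptions on hidden activity.

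**Limitations.** We assume that the controller reaches a steady state, and Theorem 4 assumes that this state is optimal. Theorems 1–3 need self-connections and clipped-linear neurons. Some restriction on the activation is unavoidable: one neuron with constant input stores all attainable targets only if $\sigma(wr+u)=r$ on the range of $\sigma$, which tanh does not satisfy. We prove that the new equilibria are attracting only in Theorems 3(c) and 5(b). We do not treat adaptive optimizers, weight decay, or constraints that exclude $[I,0]$ other than those of Table 1. Our results therefore do not conflict with the good finite-time performance reported in [1].

**Concluding remarks.** Least control rewards a recurrent network both for predicting its targets and for being easy to steer. In the networks studied here, the second effect continues after prediction has stopped improving. Training a predictor therefore calls for monitoring the margin as well as the control. As a model of plasticity, the principle makes a testable prediction: slow modes should develop along the directions in which feedback remains unpredictable.

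# Supplementary Materials

## S1 Notation

| Notation | Meaning |
|---|---|
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Euclidean or operator norm, and Frobenius norm |
| $M$ | $[I-W,\,-U]=[I,0]-\theta$ |
| $\hat D$ | $\operatorname{diag}(D,I_d)$, which has orthonormal rows |
| $Z$ | $\mathbb E[\psi a^\top]$, the batch update before absent synapses are removed |

The output constraint reads $\hat Da=z$.

A least control exists for all activations that we use. If $\sigma$ is clipped-linear, the feasible controls form a finite union of closed polyhedra. If $\sigma$ is bounded and continuous, $\|\psi\|$ is coercive on the closed set of feasible states. Under (L), we choose the least-control state of minimal norm, which is linear in $z$.

## S2 Proofs for Section 2

### S2.1 Theorem 1: the control budget

*Proof.* We have $\psi=\phi-\theta a=(\phi-r)+Ma$. Gating gives $\psi^\top(\phi-r)=0$, so $\psi^\top Ma=\|\psi\|^2$. Projection onto $\mathcal C$ cannot increase the distance to $[I,0]$. Since $\eta_t\|a_t\|^2\le1$,

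$$\begin{aligned}\|M_{t+1}\|_F^2&\le\|M_t-\eta_t\psi_ta_t^\top\|_F^2\\&=\|M_t\|_F^2-\eta_t\big(2-\eta_t\|a_t\|^2\big)\|\psi_t\|^2\\&\le\|M_t\|_F^2-\eta_t\|\psi_t\|^2.\end{aligned}$$

Summing over rounds gives the claim. ∎

### S2.2 Theorem 2: the error bound

*Proof.* Consider a round with $\delta_t\ge\delta$ and $b:=\|r_t-r_t^*\|\ge\epsilon$. Evaluating (3) at the controlled state gives $\|\psi_t\|\ge\delta b$. Evaluating it at $\phi=0$ gives $\delta\|r_t^*\|\le\|U_tx_t\|\le R$. Thus $\|a_t\|\le1+R/\delta+b$. The ratio $b/(1+R/\delta+b)$ increases with $b$, so

$$\eta_t\|\psi_t\|^2\ge\delta^2\epsilon^2\min\{\eta,(1+\epsilon+R/\delta)^{-2}\}.$$

These terms sum to at most $R^2$, which proves (5).

Part (a) follows from $\|y_t-Dr_t^*\|\le\|r_t-r_t^*\|$.

For (b), both $\delta_t$ and $r_t^*$ are determined by the past and $x_t$. Each round with $\delta_t\ge\delta$ is therefore counted in (a) with conditional probability at least $p$. The expected number of rounds with $\delta_t\ge\delta$ is then at most (5) divided by $p$. This number is almost surely finite for every rational $\delta>0$. ∎

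### S2.3 Theorem 3: the limiting networks

*Proof of (a).* For $s>0$, put $\sigma_s(v)=s\sigma(v/s)$. For the identity and the ReLU, $\sigma_s=\sigma$, and we use this formula at $s=0$ too. Fix $s_{\min}\in\{1/2,1/3,\dots\}$, also allowing $s_{\min}=0$ for these two activations. Define

$$g(\theta,x,y)=\min\Big\{1,\ \min_{\|v\|^2+s^2=1,\ s\ge s_{\min}}\big(\|v-\sigma_s(Wv+sUx)\|^2+\|Dv-sy\|^2\big)\Big\}.$$

The inner minimum is over a fixed compact set, so $g$ is continuous. By bounded convergence, so is its mean $\bar g(\theta)$ under $P$.

Let $s_t=(1+\|r_t\|^2)^{-1/2}$. Since $\eta\le1$ and $\|x_t\|\le1$, we have $\eta s_t^2\le\eta_t$. If $s_t\ge s_{\min}$, the choice $(v,s)=(s_tr_t,s_t)$ gives

$$g_t:=g(\theta_t,x_t,y_t)\le s_t^2\|\sigma(\phi_t)-\sigma(\phi_t-\psi_t)\|^2\le\eta_t\|\psi_t\|^2/\eta.$$

By Theorem 1, $\sum_tg_t<\infty$ on the event $\inf_ts_t\ge s_{\min}$.

We now use the standard conditional Borel–Cantelli argument. Given the past, $g_t$ has mean $\bar g(\theta_t)$, and $e^{-u}\le1-u/2$ on $[0,1]$. Hence $\exp\sum_{i<t}(\bar g(\theta_i)/2-g_i)$ is a nonnegative supermartingale, and it is almost surely bounded. On the event above, it follows almost surely that $\bar g(\theta_t)\to0$. Every limit point then has $\bar g(\theta_\infty)=0$, so $g(\theta_\infty,\cdot,\cdot)$ vanishes on the support. This holds simultaneously for the countably many choices of $s_{\min}$.

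A zero with $s>0$ gives $r=v/s$ with $r=\sigma(W_\infty r+U_\infty x)$ and $Dr=y$. The pair $(x,y)$ is then stored. If the rates are bounded, we can take $s_{\min}>0$, and every pair is stored.

Otherwise, $\sigma$ is the identity or the ReLU, and we take $s_{\min}=0$. A zero with $s=0$ gives a unit vector $v=\sigma(W_\infty v)$. All nonnegative multiples of $W_\infty v\neq0$ are then equilibria at zero input. ∎

*Proof of (b).* The set $\{(x,\phi):x\in\mathcal X,\ f(\phi,\theta_\infty,x)=0\}$ is a finite union of polyhedra on each of which $\sigma$ is affine. Their images under $(x,\phi)\mapsto(x,D\sigma(\phi))$ are polyhedra that cover the support.

The lower-dimensional images, and the boundaries of the others, lie in finitely many proper affine subspaces of $\mathcal X\times\mathbb R^k$. Some pair $(x,y)$ in the support is therefore interior to one image. Fixing this $x$ in the corresponding polyhedron gives a convex set of equilibria. Its outputs fill a neighborhood of $y$, so its dimension is at least $k$. ∎

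*Proof of (c).* The map $\phi\mapsto\phi+f(\phi,\theta_\infty,x)$ is nonexpansive, so its fixed points form a closed convex set. For any fixed point $\phi^*$, nonexpansiveness gives $\|\phi+f-\phi^*\|\le\|\phi-\phi^*\|$. Along a free trajectory, the time derivative of $\|\phi-\phi^*\|^2$ is therefore at most $-\|f\|^2$.

The trajectory is thus bounded and $\int\|f\|^2<\infty$, so it has an accumulation point that is an equilibrium. Its distance to that point is nonincreasing, and hence it converges. ∎

### S2.4 Theorem 4: convergence at finite weights

*Proof.* We omit the index $t$ where possible.

**Descent.** The output constraint does not involve the weights. After an update, the old states remain feasible, with control $\psi-\eta_tGa$. Since $\langle Z,G\rangle=\|G\|_F^2$,

$$\rho_{t+1}^2\le\mathbb E\|\psi-\eta_tGa\|^2\le\rho_t^2-\eta_t\|G\|_F^2. \tag{S1}$$

In particular, $\rho_t\le\rho_0$.

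**Gradient inequality.** Under (L), the control is linear in $z$. Under (I), every function on the data is linear in $z$. In both cases $\psi=\Psi z$ for some matrix $\Psi$, and $Z\hat D^\top=\mathbb E[\psi z^\top]=\Psi\Sigma$. As $\Sigma^2\succeq\lambda\Sigma$,

$$\sqrt\lambda\,\rho\le\|\Psi\Sigma\|_F\le\|G\|_F+\|(Z-G)\hat D^\top\|_F.$$

We show that the last term is at most $\kappa\rho+\|\theta\|\|G\|_F$ in each row of Table 1.

In row 1, it is zero.

In rows 2 and 3, $Z-G=[\Lambda,0]$, where $\Lambda$ is diagonal with $\Lambda_{jj}=\mathbb E[\psi_jr_j]$. The term is then at most $\mu\|\Lambda\|_F$. In row 2, $|r_j|\le1$ gives $\|\Lambda\|_F\le\rho$. In row 3, gating and $W_{jj}=0$ give

$$\Lambda_{jj}=\mathbb E[\psi_j\phi_j]=\mathbb E[\psi_j^2]+\langle\theta_j,Z_j\rangle=\mathbb E[\psi_j^2]+\langle\theta_j,G_j\rangle,$$

where the subscript $j$ on a matrix selects its $j$-th row. Hence $\|\Lambda\|_F\le\rho_0\rho+\|\theta\|\|G\|_F$, and the claim follows from $\mu\le1$.

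In row 4, the term equals $\|\mathbb E[\psi y^\top]\|_F$. The output neurons satisfy $y=\psi_{\rm out}+\theta_{\rm out}a$, and $\theta_{\rm out}$ vanishes in the columns where $Z$ and $G$ differ. Therefore

$$\mathbb E[\psi y^\top]=\mathbb E[\psi\psi_{\rm out}^\top]+G\theta_{\rm out}^\top,$$

whose Frobenius norm is at most $\rho_0\rho+\|\theta\|\|G\|_F$.

In all four cases we obtain

$$c\,\rho_t\le(1+\|\theta_t\|)\|G_t\|_F. \tag{S2}$$

**Path length.** If $\rho_t=0$, the iteration stops. Otherwise, set

$$\ell_t=1+\|\theta_0\|+\sum_{s<t}\eta_s\|G_s\|_F\ \ge\ 1+\|\theta_t\|.$$

Equations (S1) and (S2) give

$$\rho_t-\rho_{t+1}\ge\frac{\eta_t\|G_t\|_F^2}{2\rho_t}\ge\frac c2\cdot\frac{\ell_{t+1}-\ell_t}{\ell_t}\ge\frac c2\log\frac{\ell_{t+1}}{\ell_t}.$$

Summing yields $\ell_t\le\ell$, which is the length bound and implies convergence. Substituting this bound into (S2) and then (S1) gives $\rho_{t+1}^2\le(1-\eta_tc^2/\ell^2)\rho_t^2$, which proves the decay. ∎

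## S3 Proofs for the applications

### S3.1 Theorem 5: the learned integrator

For linear neurons, $\psi=Ma$. Let the orthonormal columns of $K$ span $\ker\hat D$. If $MK$ is injective, minimizing $\|Ma\|$ subject to $\hat Da=z$ gives $a=N(M)z$, where

$$N(M)=\hat D^\top-K(K^\top M^\top MK)^{-1}K^\top M^\top M\hat D^\top.$$

The full update is then $Z(M)=MN(M)\Sigma N(M)^\top$. Since $\xi$ and $x$ are uncorrelated, we also have

$$\operatorname{col}\Sigma=\{(Tx+v,\,x):x\in\operatorname{col}\mathbb E[xx^\top],\ v\in V\}. \tag{S3}$$

Both parts use the following observation. Suppose that Theorem 4 applies from some time on, and that $M_\infty K$ is injective. Then $N(M_t)$ converges, so $\mathbb E\|a_t\|^2$ is bounded and the step sizes are bounded below. Thus $\rho_t$ decays geometrically. So do the updates, because $\|G_t\|_F\le\rho_t(\mathbb E\|a_t\|^2)^{1/2}$.

In the limit, $M_\infty N(M_\infty)\Sigma^{1/2}=0$, so every pair in (S3) is stored. Taking $x=0$ gives $D\ker(I-W_\infty)\supseteq V$. The kernel therefore has dimension at least $q$.

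*Proof of (a).* Theorem 4 applies with $\kappa=0$. Optimality of the state gives $(M_tK)^\top\psi_t=0$, and hence $(M_tK)^\top Z_t=0$. Since $M_{t+1}=M_t-\eta_tZ_t$,

$$(M_{t+1}K)^\top M_{t+1}K=(M_tK)^\top M_tK+\eta_t^2(Z_tK)^\top Z_tK.$$

The matrix $M_0K$ is injective because $I-W_0$ is invertible. The displayed Gram matrices are nondecreasing, so $M_\infty K$ is injective too. The observation applies. ∎

*Proof of (b).* We compare learning with an explicit trajectory for a fixed time, and then use Theorem 4 to bound the remaining motion.

**Reference trajectory.** Define

$$B_t=[I_k,0](I-\eta\Sigma)^t,\qquad M_t^\circ=[I-D^\top D,\,0]+D^\top B_t\hat D.$$

We include $t=\infty$, where $B_\infty=[I_k,0]\Pi$ and $\Pi$ is the orthogonal projector onto $\ker\Sigma$.

The columns of $M_t^\circ K$ form an orthonormal basis of $\ker D$, while $M_t^\circ\hat D^\top=D^\top B_t$. These two matrices have orthogonal ranges, and $\|B_t\|\le1$. Therefore

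$$\|M_t^\circ\|\le1,\qquad N(M_t^\circ)=\hat D^\top,\qquad Z(M_t^\circ)=D^\top B_t\Sigma\hat D.$$

It follows that $M_0^\circ=[I,0]$ and $M_{t+1}^\circ=M_t^\circ-\eta Z(M_t^\circ)$. This is the trajectory from zero weights when all synapses are present.

**Perturbation bounds.** Suppose that $e=\|M-M_t^\circ\|\le1/10$ for some $t\le\infty$. The singular values of $MK$ are then at least $9/10$, and $\|M^\top M-M_t^{\circ\top}M_t^\circ\|\le2.1e$. Hence $\|N(M)-\hat D^\top\|\le4e$.

This gives $\mathbb E\|a\|^2\le2\operatorname{tr}\Sigma$, so the step size is $\eta$. As $\eta\|\Sigma\|\le1/2$, it also gives

$$\eta\|Z(M)-Z(M_t^\circ)\|\le\tfrac12\big[(1+e)(1+4e)^2-1\big]\le6e.$$

The diagonal entries of $Z(M_t^\circ)$ have magnitude at most $\mu^2\|\Sigma\|$. Removing self-connections therefore changes a step by at most $6e+\mu^2/2$ in operator norm. For both architectures, $e_t=\|M_t-M_t^\circ\|$ satisfies

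$$e_0\le\varepsilon,\qquad e_{t+1}\le13e_t+\varepsilon^2\quad\text{while }e_t\le1/10. \tag{S4}$$

Using the feasible state $a=\hat D^\top z$, we further get

$$\rho_t\le\|B_t\Sigma^{1/2}\|_F+e_t\sqrt{\operatorname{tr}\Sigma}. \tag{S5}$$

The first term tends to zero. None of these bounds depends on $n$.

**Remaining motion.** Let $\Pi_{yy}$ be the upper-left $k\times k$ block of $\Pi$. Let $\gamma\in(0,1]$ be the smallest nonzero eigenvalue of $\operatorname{diag}(1,\Pi_{yy})$. By (S4) and (S5), we can choose first a time $\tau$ and then $\varepsilon$ such that $\rho_\tau\le\sqrt\lambda/2$ and each of

$$\max_{t\le\tau}e_t,\qquad\|B_\tau-B_\infty\|,\qquad4\big(\exp(4\rho_\tau/\sqrt\lambda)-1\big)$$

is at most $\gamma/30$.

Restart Theorem 4 at time $\tau$, with row 1 or row 3. We have $c\ge\sqrt\lambda/2$ and $1+\|\theta_\tau\|\le4$, so the remaining path has length at most $\gamma/30$. Consequently,

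$$\|M_\infty-M_\infty^\circ\|\le\gamma/10.$$

In particular, $M_\infty K$ is injective, and the observation above applies.

**Spectrum.** The recurrent block of $M_\infty^\circ$ is the symmetric matrix

$$A^\circ=I-D^\top D+D^\top\Pi_{yy}D.$$

We have $\Pi_{yy}v=0$ exactly when $(v,0)\in\operatorname{col}\Sigma$, which by (S3) means $v\in V$. So $A^\circ$ has exactly $q$ zero eigenvalues, and its other eigenvalues are at least $\gamma$.

Every eigenvalue of a perturbed symmetric matrix lies within the norm of the perturbation of the original spectrum. Apply this along the segment from $A^\circ$ to $I-W_\infty$, and use continuity of eigenvalues. Exactly $q$ eigenvalues of $I-W_\infty$, counted with algebraic multiplicity, lie within $\gamma/10$ of zero. The others have real part at least $9\gamma/10$.

The kernel has dimension at least $q$. These $q$ eigenvalues are therefore zero and have no nontrivial Jordan blocks. The free dynamics thus converges whenever it has an equilibrium.

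Finally, for $x$ in the span of the inputs, the equilibria form an affine space of dimension $q$. By (S3), their outputs contain $Tx+V$, which also has dimension $q$. The outputs therefore equal $Tx+V$. ∎

### S3.2 Corollary 6: conflicting labels

*Proof.* The tanh rates are bounded, and in row 4 the output rates equal the targets. The step sizes are therefore bounded below. By Theorem 4, the controls and the updates decay geometrically.

For each example, the controlled state $\phi_t=\theta_ta_t+\psi_t$ is bounded. Any of its accumulation points is a free equilibrium of $\theta_\infty$ with the required output. The two targets $y\ne y'$ of the input $x$ thus give two distinct equilibria.

Let $\psi_t$ and $\psi_t'$ be the controls of these two examples. Definition (3) and the triangle inequality give

$$\delta(\theta_t,x)\,\|y-y'\|\le\|\psi_t\|+\|\psi_t'\|,$$

so the margin decays geometrically. ∎
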